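# Symmetry-Induced Divergence in Accumulative SGD Influence: Analysis and Gauss–Newton Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out influence can be estimated along an SGD trajectory by the first-order estimator SGD-IE or by its accumulative refinement ACC-SGD-IE, which removes the deleted sample's Hessian from the propagation. Existing error bounds favor the refinement. We show that long non-convex training can reverse this ordering. A network containing a product $PQ^\top$ is unchanged when both factors are rotated, and the accumulative correction gives these flat directions negative curvature. If the inner dimension is at least three and the product acts on one vector per example, this happens for every sample whose forward and backward signals are linearly independent. For generic losses, almost every initialization in the basin, and every batch size and order, ACC-SGD-IE then diverges exponentially at small learning rates. The true influence stays bounded, and SGD-IE has loss-change error $O(n^{-2})$ at all times. For full-batch training we compute the crossover explicitly. Finally, we show that correcting with only the Gauss–Newton part of the sample's Hessian gives an error quadratic in the sample's residual, uniformly in time. Any nonzero multiple of the remaining part brings the divergence back.

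## I. Introduction

Leave-one-out (LOO) influence is the change in a trained model caused by withholding one example. Retraining once per example is expensive, so this change is usually estimated from derivatives. Influence functions take them at a minimizer [3]. The SGD-Influence Estimator (SGD-IE) takes them along the recorded run [2].

Shi et al. [1] observed that SGD-IE keeps using a sample's curvature after that sample has been deleted. Their accumulative estimator, ACC-SGD-IE, takes this curvature out at every occurrence. They split the error of SGD-IE into an interaction term and a Taylor remainder, and only the remainder appears in the bound for ACC-SGD-IE. Their experiments show gains that persist over many epochs. Their non-convex bounds, however, both grow exponentially with training time, so they do not order the actual errors.

We show that the two error terms can offset each other, and that removing one can be much worse than keeping both. The cause is a symmetry present in matrix factorization, low-rank adapters and plain attention. Rotating the factors of a product leaves every loss unchanged. At a minimum of the retained loss, the rotations are flat directions. ACC-SGD-IE evaluates the retained Hessian at the original minimum, where they are curved.

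Three questions organize the paper. *Does the accumulative correction remain beneficial near a symmetric minimum? When does it start to do harm? Which part of it can be kept?* Our contributions are the following.

- ❶ ***Negative curvature from deletion.*** An $r\times r$ matrix, where $r$ is the inner dimension, certifies that the corrected propagation is unstable. We also prove that the deleted gradient generically excites the instability (Section IV).
- ❷ ***Exponential divergence.*** We identify the growth rate of ACC-SGD-IE for almost every initialization in the basin (Theorem 1).
- ❸ ***A crossover law.*** We give the limiting gap between the estimators on the time scale where the instability develops (Theorem 2).
- ❹ ***A stable correction.*** We prove time-uniform bounds for SGD-IE and for a Gauss–Newton correction, although the minimum is degenerate and the losses are non-convex (Theorem 3).

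## II. Related Work

### A. Trajectory and Newton-Step Estimators

The ACC-SGD-IE recursion also appears as the iterative approximate cross-validation of Luo, Ren and Barber [4]. For gradient descent, they prove a time-uniform $O(n^{-2})$ error and convergence to the leave-one-out Newton step, assuming that every retained Hessian is positive definite along the run. Rubinstein and Hopkins [5] prove that the Newton step outperforms influence functions in logistic regression. Their general bound needs only local strong convexity of the retained loss. Proposition 1 shows that positive definiteness at the trained model fails in factorized networks, and Theorem 1 shows that the conclusion of [4] fails with it.

Other work studies the errors of first-order estimators in deep networks, including their dependence on the horizon and on the separation of trajectories [6]–[8]. In our setting the true run is stable and the first-order estimator is accurate. The failure comes from the correction.

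### B. Symmetry and Curvature Approximations

The constraint that a symmetry places on a Hessian, identity (2) below, is known; see Kunin et al. [10]. Working modulo rotations is standard in low-rank optimization [11]. Influence methods often replace the whole Hessian by a damped Gauss–Newton matrix [9]. We keep the exact Hessian in the propagation and use the Gauss–Newton matrix only for the deleted sample. Proposition 2 is in the spirit of classical genericity results for eigenfunctions [12], and Appendix C uses a standard invariant-cone argument. We know of no earlier analysis of how symmetry affects the accumulative correction.

## III. Preliminaries

### A. Factorized Networks and Counterfactual SGD

The parameters are $\theta=(P_1,Q_1,\dots,P_L,Q_L,\psi)\in\mathbb R^p$, where $P_l$ and $Q_l$ have $r_l$ columns. The network depends on them only through
$$\Pi(\theta)=(P_1Q_1^\top,\dots,P_LQ_L^\top,\psi).$$
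Sample $j$ has loss $\ell_j=h_j\circ f_j\ge0$. Here $f_j$ is the network output, a real-analytic function of $\Pi(\theta)$, and $h_j$ is a real-analytic output loss. A batch $Z$ has objective
$$F_Z(\theta)=\frac1{|Z|}\sum_{j\in Z}\ell_j(\theta)+\frac\rho2\|\theta\|^2+q(\Pi(\theta)),$$
with $\rho>0$ and $q\ge0$ analytic. The reader may take $q=0$ except in Proposition 2. We write $F$ for the objective of all $n$ samples.

Each epoch partitions the samples into batches of size $M$, in any order. The learning rate $\alpha^i$ is constant within an epoch, and $\tau_t$ is the sum of the learning rates in epoch $t$. The index $N$ always marks the end of an epoch, and $A_N=\sum_{i<N}\alpha^i$.

Fix a target $k$. Write $g_k=\nabla\ell_k$, $H_k=\nabla^2\ell_k$ and $\varepsilon_i=\mathbb I(k\in Z^i)\,\alpha^i/M$. As in [1], deletion keeps the schedule, the denominator and the penalty:
$$\theta^{i+1}=\theta^i-\alpha^i\nabla F_{Z^i}(\theta^i),\qquad
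\theta_k^{i+1}=\theta_k^i-\alpha^i\nabla F_{Z^i}(\theta_k^i)+\varepsilon_i\,g_k(\theta_k^i),$$
with $\theta_k^0=\theta^0$. The validation loss $L_{\rm val}$ is a smooth function of $\Pi(\theta)$, and its true change is $\Delta L^N=L_{\rm val}(\theta_k^N)-L_{\rm val}(\theta^N)$.

### B. Influence Estimators

Let $G_k=(df_k)^\top\nabla^2h_k\,df_k$ be the Gauss–Newton part of $H_k$. For a correction
$$K=\nu\,G_k+\beta\,(H_k-G_k),$$
set $\delta_K^0=0$ and
$$\delta_K^{i+1}=\bigl[I-\alpha^i\nabla^2F_{Z^i}(\theta^i)+\varepsilon_iK(\theta^i)\bigr]\delta_K^i+\varepsilon_i\,g_k(\theta^i).\tag{1}$$
The estimated loss change is $\widehat{\Delta L}_K^N=\nabla L_{\rm val}(\theta^N)^\top\delta_K^N$. We compare three choices.

| Estimator | $K$ | $(\nu,\beta)$ |
|---|---|---|
| SGD-IE | $0$ | $(0,0)$ |
| ACC-SGD-IE | $H_k$ | $(1,1)$ |
| Gauss–Newton correction (GN-ACC) | $G_k$ | $(1,0)$ |

### C. Symmetric Minima

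The group $\mathcal G=\prod_lO(r_l)$ acts orthogonally on $\mathbb R^p$ by $(P_l,Q_l)\mapsto(P_lR_l^\top,Q_lR_l^\top)$. Its generators act by $X\theta=(P_1X_1,Q_1X_1,\dots,0)$, with each $X_l$ antisymmetric. Every smooth invariant function $\Phi$ satisfies $\nabla\Phi(R\theta)=R\nabla\Phi(\theta)$. Differentiating along the group gives
$$\nabla\Phi(\theta)\perp X\theta,\qquad \nabla^2\Phi(\theta)\,X\theta=X\nabla\Phi(\theta).\tag{2}$$
Since $f_k$ is invariant, also $G_k(\theta)X\theta=0$.

**Assumption 1.** The point $\theta^*$ is critical for $F$, and all its factors have full column rank. Let $\mathcal V=\{X\theta^*\}$ and $\mathcal H=\mathcal V^\perp$. The Hessian $H=\nabla^2F(\theta^*)$ satisfies $H\succeq\lambda I$ on $\mathcal H$ for some $\lambda>0$.

This assumption is in force throughout. By (2), $H$ vanishes on $\mathcal V$, so the minimum is as nondegenerate as the symmetry permits. Appendix A verifies the assumption for a class of factorized convex models.

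Let $\mathcal B$ be the set of points from which the gradient flow of $F$ approaches the orbit $\mathcal G\theta^*$. We write $g=g_k(\theta^*)$ and $v=\nabla L_{\rm val}(\theta^*)$, both of which lie in $\mathcal H$. The pseudoinverse of $H$ is $H^+$.

## IV. The Accumulative Correction at a Symmetric Minimum

Near $\theta^*$, one epoch of (1) is governed by
$$\bar H=H-K(\theta^*)/n .$$
For ACC-SGD-IE, this is the Hessian of the retained objective $F-\ell_k/n$. By (2),
$$\bar H\,X\theta^*=-\frac\beta n\,Xg.\tag{3}$$
At a minimizer of the retained objective, its Hessian again vanishes on the rotations. The curvature in (3) is therefore undone by the change of the retained Hessian between the two minima. In the decomposition of [1], that change belongs to the Taylor remainder.

Let $Y_l$ be the gradient of $\ell_k$ with respect to the product $P_lQ_l^\top$ at $\theta^*$.

**Proposition 1 (Negative curvature).** Fix a layer with $r\ge2$ and drop its index. Let $s_1\ge s_2$ be the two largest eigenvalues of $\beta(P^\top YQ+Q^\top Y^\top P)$. If $s_1+s_2>0$, some unit vector $\phi_0\in\mathcal V$ satisfies
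$$\phi_0^\top\bar H\phi_0\le-\frac{s_1+s_2}{2n\,\|P^\top P+Q^\top Q\|}<0 .$$
In particular, suppose that $r\ge3$, that $Y=\zeta_1\zeta_2^\top$, and that $m_1=P^\top\zeta_1$ and $m_2=Q^\top\zeta_2$ are linearly independent. Then, for every $\beta\ne0$,
$$s_1+s_2=|\beta|\,\|m_1\|\|m_2\|+\beta\,m_1^\top m_2>0 .$$

The gradient $Y$ has this rank-one form whenever the product acts on one vector per example. Then $m_2$ is the forward activation between the factors, and $m_1$ is the backpropagated signal at the same place.

An unstable direction matters only if the recursion reaches it. Call the target **excited** if the smallest eigenvalue $-\mu$ of $\bar H$ is negative and simple, and its unit eigenvector $\phi$ satisfies $\phi^\top g\ne0$. For example, a full-batch run started at $\theta^*$ with any constant step $\alpha$ gives
$$\phi^\top\delta_K^N=\frac{\phi^\top g}{n\mu}\bigl[(1+\alpha\mu)^N-1\bigr].$$

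**Proposition 2 (Excitation is generic).** Suppose that $s_1+s_2>0$ in some layer, and that in every layer the column spaces of $Y_lQ_l$ and $P_l$ meet only in $0$. Add to $q$ the term
$$\tfrac12\,(\Pi(\theta)-\Pi(\theta^*))^\top\Sigma\,(\Pi(\theta)-\Pi(\theta^*)),\qquad \Sigma\succ0 .$$
Then Assumption 1 still holds at $\theta^*$, and the target is excited for Lebesgue-almost every $\Sigma$.

The matrix $\Sigma$ may be arbitrarily small. Since there are finitely many samples, almost every $\Sigma$ works for all eligible targets at once. For rank-one $Y_l$, the column-space condition holds whenever $\zeta_1$ lies outside the column space of $P_l$.

## V. Error Analysis and Comparison

### A. Divergence of the Accumulative Estimate

**Theorem 1 (Exponential divergence).** Suppose that the target is excited and $v^\top\phi\ne0$. For almost every $\theta^0\in\mathcal B$ and every $\xi>0$, there is $\bar\tau>0$ with the following property. For every batch size, every sequence of orders, and all learning rates with $\tau_t\le\bar\tau$ and $\sum_t\tau_t=\infty$,
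$$\boxed{\;e^{(\mu-\xi)A_N}\le\|\delta_K^N\|,\ \bigl|\widehat{\Delta L}_K^N\bigr|\le e^{(\mu+\xi)A_N}\;}$$
for all large $N$. The true displacement $\theta_k^N-\theta^N$ and the true loss change $\Delta L^N$ remain bounded.

**Interpretation.** The unstable vector $\phi$ is not a pure rotation, since $\phi^\top g\ne0$ and $g\perp\mathcal V$. The divergence therefore reaches predicted losses, even though these are rotation invariant. The condition $v^\top\phi\ne0$ excludes only a hyperplane of validation gradients. It holds automatically for $L_{\rm val}=\ell_k$, the quantity used in cross-validation. In the rank-one case of Proposition 1, a damped correction $K=\beta H_k$ is covered for every $\beta\ne0$.

### B. The Crossover

The next result describes the onset of the divergence, at a learning rate that does not shrink with $n$. Here $H_k$ and $G_k$ are evaluated at $\theta^*$, and $P_{\mathcal V},P_{\mathcal H}$ are orthogonal projections. Define
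$$\mathcal S=P_{\mathcal V}H_k|_{\mathcal V},\qquad \chi=P_{\mathcal V}H_kH^+g .$$

**Theorem 2 (Crossover law).** Fix $F$, $\ell_k$, and a full-batch run with constant step $\alpha\le1/\|H\|$ that converges geometrically to $\theta^*$. Let $n\to\infty$ with these fixed, as happens when the dataset is replicated. There is $a_0\in\mathcal V$, equal to zero if $\theta^0=\theta^*$, for which the following holds. Put
$$a(s)=e^{s\mathcal S}a_0+\int_0^se^{s'\mathcal S}\chi\,ds'.$$
For each fixed $s>0$ and $N=\lfloor sn/\alpha\rfloor$, up to errors $O(1/n)$,
$$
\begin{aligned}
n\,(\delta_{H_k}^N-\delta_0^N)&=a(s)-a_0,\\
n^2\bigl(\widehat{\Delta L}_{H_k}^N-\widehat{\Delta L}_0^N\bigr)&=v^\top H^+H_k\bigl(H^+g+a(s)\bigr),\\
n^2\bigl(\widehat{\Delta L}_{G_k}^N-\widehat{\Delta L}_0^N\bigr)&=v^\top H^+G_kH^+g .
\end{aligned}
$$

**Interpretation.** The clock $s$ is the number of epochs times $\alpha/M$. On this clock, the accumulative correction to the parameters has order $1/n$, the same order as the influence being estimated.

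The correction to the loss has a constant part, which is the usual second-order term of the Newton step. It also has a drifting part. When $v=g$ and $\theta^0=\theta^*$, the drifting part equals
$$\chi^\top a(s)=\sum_j\chi_j^2\,\frac{e^{s\omega_j}-1}{\omega_j},$$
where $\omega_j$ are the eigenvalues of $\mathcal S$ and $\chi_j$ are the coordinates of $\chi$ in an orthonormal eigenbasis. A fraction with $\omega_j=0$ is read as $s$. This sum increases strictly whenever $\chi\ne0$. GN-ACC has no drifting part.

### C. Time-Uniform Bounds

Fix $\theta^0\in\mathcal B$. Take a closed ball about the origin whose interior contains the orbit and the flow line from $\theta^0$. On this ball, let $\Lambda$ bound the derivatives of orders one to three of all $\ell_j$, of $f_k$, and of $h_k$ at the outputs of $f_k$. The target's largest output residual is
$$e_k=\sup_i\|\nabla h_k(f_k(\theta^i))\| .$$

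**Theorem 3 (Uniform accuracy).** There are $c,C,\bar\tau>0$, depending only on $F$, the penalty, $\theta^0$, $L_{\rm val}$, the ball and $\Lambda$, with the following property. Suppose that all $\tau_t\le\bar\tau$, that $e_k/n\le c$, and that
$$H-G_k(\theta^*)/n\succeq\tfrac\lambda2 I\quad\text{on }\mathcal H .$$
The last two conditions hold for all large $n$. Then, for every batch size, every sequence of orders, and every $N$,
$$\boxed{\;\bigl|\widehat{\Delta L}_0^N-\Delta L^N\bigr|\le\frac{C\,e_k}{n^2},\qquad
\bigl|\widehat{\Delta L}_{G_k}^N-\Delta L^N\bigr|\le\frac{C\,e_k^2}{n^2}.\;}$$

**Interpretation.** When Theorems 1 and 3 both apply, the ratio of the ACC-SGD-IE error to the SGD-IE error grows exponentially. GN-ACC achieves what the accumulative correction was designed for: its error is quadratic in the size $e_k/n$ of the deletion, at every horizon.

This choice is also forced within the family (1). Exactness for linear least squares requires $\nu=1$. In the rank-one setting of Propositions 1 and 2, every $\beta\ne0$ generically diverges.

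### D. Computational Cost

Applying $G_k$ takes one Jacobian–vector product and one vector–Jacobian product at each occurrence of the target. GN-ACC thus has the same order of cost as ACC-SGD-IE and needs no knowledge of the symmetry group. The two estimators coincide when the output is linear in $\theta$.

## VI. Limitations and Discussion

The results are theoretical, and the instability is a long-horizon effect. It does not contradict the bounds or the experiments of [1].

In Theorem 1, the threshold $\bar\tau$ depends on the initialization and on the problem, including $n$. We do not prove mini-batch divergence with a threshold independent of $n$. Excitation is proved for almost every quadratic perturbation, so for a particular unperturbed model it remains a condition to check. Nonsmooth activations, rank-deficient factors and adaptive optimizers are not covered.

## VII. Conclusions and Future Work

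Deleting a sample's full Hessian makes the rotations of a factorized layer unstable. As a result, ACC-SGD-IE generically diverges in runs where SGD-IE stays accurate. Deleting only the Gauss–Newton part preserves the symmetry and gives a quadratic error bound at all times. Natural next steps are larger mini-batch learning rates and the rescaling symmetries of ReLU networks.

## Appendix

- Appendix A proves Propositions 1 and 2 and gives examples.
- Appendix B introduces coordinates near the orbit.
- Appendices C, D and E prove Theorems 1, 2 and 3.

### Appendix A. Negative Curvature and Excitation

**Proof of Proposition 1.** The factor gradients of $\ell_k$ are $YQ$ and $Y^\top P$. For $X$ supported on the chosen layer, (3) gives
$$(X\theta^*)^\top\bar H\,X\theta^*=-\frac\beta n\operatorname{tr}\bigl[XX^\top(P^\top YQ+Q^\top Y^\top P)\bigr].$$
Take orthonormal eigenvectors $w_1,w_2$ for $s_1,s_2$, and put $X=w_1w_2^\top-w_2w_1^\top$. Then $XX^\top$ is the projection onto their span, so the right side equals $-(s_1+s_2)/n$. Also,
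$$\|X\theta^*\|^2=\operatorname{tr}[XX^\top(P^\top P+Q^\top Q)]\le2\|P^\top P+Q^\top Q\| .$$
This proves the first claim.

In the rank-one case the matrix is $\beta(m_1m_2^\top+m_2m_1^\top)$. Its eigenvalues are $\beta\,m_1^\top m_2\pm|\beta|\|m_1\|\|m_2\|$, one of each sign, together with $r-2\ge1$ zeros. Hence $s_2=0$ and $s_1$ is as stated. ∎

**Proof of Proposition 2.** Let $J=d\Pi(\theta^*)$. The added term has zero gradient at $\theta^*$ and Hessian $J^\top\Sigma J$, which vanishes on $\mathcal V$. Assumption 1 therefore persists. By Proposition 1, $\bar H_\Sigma=\bar H+J^\top\Sigma J$ has a negative eigenvalue for every symmetric $\Sigma$.

*Step 1: No unstable eigenvector lies in $\ker J$.* Suppose $J\phi=0$ and $\bar H_\Sigma\phi=-\mu\phi$ with $\mu>0$. By full column rank, the $\psi$-component of $\phi$ is zero and each layer component has the form $(PE,-QE^\top)$ for a square matrix $E$.

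Let $Y_*$ be the gradient of $F-\frac\rho2\|\theta\|^2$ with respect to that layer's product. Stationarity gives $Y_*Q=-\rho P$. Since $J\phi=0$, we have $G_k\phi=0$, and the $P$-components of $H\phi$ and $K\phi$ are
$$\rho PE-Y_*QE^\top=\rho P(E+E^\top)\qquad\text{and}\qquad-\beta\,YQE^\top .$$
The eigenvalue equation becomes
$$\rho P(E+E^\top)+\frac\beta n\,YQE^\top=-\mu PE .$$
Here $\beta\neq0$, because $s_1+s_2>0$ in some layer. The columns of $YQE^\top$ thus lie in the column spaces of both $YQ$ and $P$, so they vanish. It follows that $\rho(E+E^\top)=-\mu E$. Then $E$ is symmetric and $(2\rho+\mu)E=0$. This holds in every layer, so $\phi=0$.

*Step 2: Each line contains at most one bad point.* Write $g=J^\top\bar g$, where $\bar g$ is the gradient of $\ell_k$ with respect to $\Pi$. We have $g\ne0$, since $s_1+s_2>0$ forces $YQ\ne0$.

Fix a basis vector $w$ of the space of $\Pi$. Call $\Sigma$ *bad for $w$* if $\bar H_\Sigma$ has a unit eigenvector $\phi$ for its smallest eigenvalue with $g^\top\phi=0$ and $w^\top J\phi\ne0$. For such $\Sigma$, put $\Sigma_s=\Sigma+s(\bar gw^\top+w\bar g^\top)$. Then
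$$\bar H_{\Sigma_s}\phi=\lambda_{\min}(\bar H_\Sigma)\,\phi+s\,(w^\top J\phi)\,g .$$
For $s\ne0$, the Rayleigh quotient of $\phi$ is unchanged, but $\phi$ is no longer an eigenvector. Hence $\lambda_{\min}(\bar H_{\Sigma_s})<\lambda_{\min}(\bar H_\Sigma)$.

A bad point is therefore the unique maximizer of $\lambda_{\min}$ on its line. The bad set is semialgebraic, so Fubini's theorem shows that it has measure zero.

*Step 3: Conclude.* Discard the bad sets of all basis vectors $w$. By Step 1, every eigenvector for the smallest eigenvalue has $w^\top J\phi\ne0$ for some $w$, and hence $g^\top\phi\ne0$. An eigenspace with no nonzero vector orthogonal to $g$ is one-dimensional. ∎

**Examples.** Take one product $W=PQ^\top$, no $\psi$, $q=0$, and an average data loss $\bar\ell(W)$ with positive definite Hessian. Suppose that the minimizer $W_*=UDV^\top$ of $\bar\ell(W)+\rho\|W\|_*$ has rank $r$ and satisfies strict complementarity:
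$$\nabla\bar\ell(W_*)=-\rho(UV^\top+Z),\qquad U^\top Z=0,\quad ZV=0,\quad\|Z\|<1 .$$
The point $(P,Q)=(UD^{1/2},VD^{1/2})$ is critical. Its Hessian form in direction $\phi=(\dot P,\dot Q)$ is
$$\nabla^2\bar\ell[J\phi,J\phi]+\rho\|U^\top\dot P-V^\top\dot Q\|^2+\rho\bigl(\|\dot P_\perp\|^2+\|\dot Q_\perp\|^2-2\langle Z,\dot P_\perp\dot Q_\perp^\top\rangle\bigr),$$
where $\perp$ denotes the components orthogonal to $U$ and $V$, respectively. All three terms are nonnegative. The last two vanish only if $\phi=(PE,QE)$, and then the first vanishes only if $E$ is antisymmetric. So Assumption 1 holds.

Multi-output least squares with spanning inputs has this form, and its sample gradients have rank one. The labels let us prescribe the residuals freely, subject to the one matrix equation for $\nabla\bar\ell(W_*)$. The hypotheses of both propositions can therefore be met together when $r\ge3$ and there are more than $r$ outputs.

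### Appendix B. Coordinates Near the Orbit

Full column rank makes the action free at $\theta^*$. By the inverse function theorem and compactness of $\mathcal G$, the map $(R,x)\mapsto R(\theta^*+x)$, for small $x\in\mathcal H$, is an analytic diffeomorphism onto a neighborhood of the orbit. Write its inverse as $\theta\mapsto(R(\theta),\sigma(\theta))$.

The map $\sigma$ is invariant and $\sigma(\theta^*+x)=x$. Also $\ker d\sigma(\theta)=\{X\theta\}$ and $d\sigma(\theta^*)=P_{\mathcal H}$. Consequently,
$$b(x):=d\sigma(\theta^*+x)\nabla F(\theta^*+x)=Hx+O(\|x\|^2).$$
We represent a pair $(\theta,\delta)$ by $x=\sigma(\theta)$ and $u=R(\theta)^{-1}\delta$.

**Lemma 1 (One epoch).** For $\theta$ in a compact set, and uniformly in the batch size and order, an epoch with small total step $\tau$ gives
$$
\begin{aligned}
\theta^+&=\theta-\tau\nabla F(\theta)+O(\tau^2),\\
\delta^+&=\delta-\tau\bigl(\nabla^2F(\theta)-K(\theta)/n\bigr)\delta+\tau g_k(\theta)/n+O\bigl(\tau^2(1+\|\delta\|)\bigr).
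\end{aligned}
$$
Near the orbit,
$$x^+=(I-\tau H)x+O(\tau\|x\|^2+\tau^2),\tag{4}$$
$$u^+=(I-\tau\bar H)u+\tau g/n+O\bigl(\tau(\|x\|+\tau)(1+\|u\|)\bigr).\tag{5}$$

*Proof.* During the epoch, $\theta$ moves by $O(\tau)$ and $\delta$ by $O(\tau(1+\|\delta\|))$. Freeze both at their initial values. Each sample occurs once, so $\sum_i\alpha^iF_{Z^i}=\tau F$ and $\sum_i\varepsilon_i=\tau/n$. This gives the first two expansions.

For (4) and (5), equivariance lets us start at $\theta^*+x$. There $\nabla F=O(\|x\|)$, so $R(\theta^+)=I+O(\tau\|x\|+\tau^2)$. Apply $\sigma$ to the first expansion and $R(\theta^+)^{-1}$ to the second. ∎

We use two consequences.

- **Tracking.** On bounded time intervals, discrete Grönwall shows that $(\theta,\delta)$ at epoch ends is within $O(\sup_t\tau_t)$ of the solution of
$$\dot\theta=-\nabla F(\theta),\qquad\dot\delta=-\bigl(\nabla^2F(\theta)-K(\theta)/n\bigr)\delta+g_k(\theta)/n,\qquad\delta(0)=0.\tag{6}$$
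- **Trapping.** If $r_0$ is small and $\tau$ is small relative to $r_0$, then $\|x\|\le r_0$ implies $\|x^+\|\le(1-\tau\lambda)r_0+C\tau(r_0^2+\tau)\le r_0$.

### Appendix C. Proof of Theorem 1

*Step 1: Define the unstable coefficient of the flow.* Near the orbit, (6) becomes
$$\dot x=-b(x),\qquad\dot u=-\bar H(x)u+g_k(\theta^*+x)/n,$$
where $\bar H(x)=\nabla^2F-K/n-dR[\nabla F]$, evaluated at $\theta^*+x$. The coefficients are analytic and $\bar H(0)=\bar H$.

Extend them holomorphically to a small complex ball on which $\operatorname{Re}\langle x,b(x)\rangle\ge\lambda\|x\|^2/2$. Solutions starting in this ball satisfy $\|x(t)\|\le\|x(0)\|e^{-\lambda t/2}$. For $w=e^{-\mu t}u$, variation of constants gives
$$w(t)=e^{-(\bar H+\mu)t}u(0)+\int_0^te^{-(\bar H+\mu)(t-s)}\eta(s)\,ds,$$
$$\eta(s)=\bigl(\bar H-\bar H(x(s))\bigr)w(s)+e^{-\mu s}g_k(\theta^*+x(s))/n .$$
The matrix $e^{-(\bar H+\mu)t}$ has norm one and tends to $\phi\phi^\top$. Also $\|\eta(s)\|\le Ce^{-\lambda s/2}\|w(s)\|+Ce^{-\mu s}$. By Grönwall's inequality $w$ is bounded, so $\eta$ decays exponentially. Therefore
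$$w(t)\to c_\infty\phi,\qquad c_\infty=\phi^\top u(0)+\int_0^\infty\phi^\top\eta(s)\,ds .$$
These estimates are locally uniform in $(x(0),u(0))$, so $c_\infty$ is holomorphic in those variables.

*Step 2: The coefficient is nonzero almost everywhere.* Every flow line from $\mathcal B$ enters this neighborhood in finite time, and finite-time flows are analytic. Hence $\mathcal B$ is open, and
$$c(\theta^0)=\lim_{t\to\infty}e^{-\mu t}\phi^\top u(t)$$
is real analytic on $\mathcal B$.

Every connected component of $\mathcal B$ contains a point of the orbit: follow the flow into the neighborhood, then shrink $x$ to zero. At such a point $x\equiv0$, and $c=\phi^\top g/(n\mu)\ne0$. The zero set of $c$ therefore has measure zero. Fix $\theta^0$ outside it.

*Step 3: Find an invariant cone for SGD.* Let $\kappa>0$ be the gap between the two smallest eigenvalues of $\bar H$. Write $u=u_1\phi+u_\perp$ with $u_\perp\perp\phi$. For $\omega,r_0\in(0,1)$, define
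$$\mathcal C=\{(x,u):\ \|x\|\le r_0,\ \ |u_1|\ge1/r_0,\ \ \|u_\perp\|\le\omega|u_1|\}.$$
On $\mathcal C$, the last two terms of (5) have total norm at most $\tau\xi'|u_1|$, where $\xi'=C(r_0+\bar\tau)$. Given $\omega$, choose $r_0$ and then $\bar\tau$ so that trapping holds, $\bar\tau\|\bar H\|\le1$, and $\xi'\le\frac12\min(\xi,\mu,\omega\kappa)$. Then
$$1+\tau(\mu-\xi')\le u_1^+/u_1\le1+\tau(\mu+\xi'),\tag{7}$$
and
$$\|u_\perp^+\|\le\bigl[(1+\tau(\mu-\kappa))\,\omega+\tau\xi'\bigr]|u_1|\le\omega\bigl(1+\tau(\mu-\xi')\bigr)|u_1|\le\omega|u_1^+| .$$
Thus every epoch maps $\mathcal C$ into itself.

By Steps 1 and 2, the flow is in the interior of $\mathcal C$ at some finite time. By tracking, after decreasing $\bar\tau$, SGD is in $\mathcal C$ at some epoch end. Take logarithms in (7) and decrease $\bar\tau$ once more. Up to constant factors, $|u_1|$ then lies between $e^{(\mu-3\xi/4)A_N}$ and $e^{(\mu+3\xi/4)A_N}$.

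*Step 4: Read out the estimates.* On $\mathcal C$ we have $|u_1|\le\|\delta\|\le2|u_1|$. By invariance,
$$\nabla L_{\rm val}(\theta)^\top\delta=\nabla L_{\rm val}(\theta^*+x)^\top u=u_1\bigl(v^\top\phi+O(r_0+\omega)\bigr).$$
Choosing $\omega$ and $r_0$ small relative to $|v^\top\phi|$ proves both growth estimates.

*Step 5: Bound the true influence.* The original run is bounded by tracking and trapping. The retained objective $F_k=F-\ell_k/n$ is at least $\rho\|\theta\|^2/2$. As in Lemma 1, a counterfactual epoch maps $\theta$ to $\theta-\tau\nabla F_k(\theta)+O(\tau^2)$.

By Sard's theorem, $F_k$ has a regular value $F^\circ>F_k(\theta^0)$. Near that level, $\|\nabla F_k\|$ is bounded below, so a short epoch decreases $F_k$. Elsewhere in the sublevel set, a short epoch cannot reach the level. The compact set $\{F_k\le F^\circ\}$ is therefore invariant for small $\bar\tau$. ∎

### Appendix D. Proof of Theorem 2

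Let $K$ be $H_k$ or $G_k$, evaluated at $\theta^*$ when no argument is shown. Below, $\gamma<1$ is independent of $n$ and may increase from line to line. Constants may depend on $s$ and $\alpha$.

*Step 1: Subtract the influence function.* Put $z^i=n\delta_K^i-H^+g$, and let $\hat z^i$ be the same quantity for SGD-IE. Since $HH^+g=g$ and the run converges geometrically,
$$z^{i+1}=(I-\alpha H)z^i+\frac\alpha nK(z^i+H^+g)+O\bigl(\gamma^i(1+\|z^i\|)\bigr).$$
As $\|I-\alpha H\|\le1$, Grönwall's inequality bounds $z^i$ for $i\le N$ and bounds $\hat z^i$ for all $i$.

The $\mathcal V$-component of $\hat z^i$ has increments $O(\gamma^i)$. Its $\mathcal H$-component contracts under forcing $O(\gamma^i)$. Hence $\hat z^i=a_0+O(\gamma^i)$ for some $a_0\in\mathcal V$. If $\theta^0=\theta^*$, the forcing vanishes and $\hat z^0\in\mathcal H$, so $a_0=0$.

*Step 2: Follow the difference.* Subtracting the exact recursions for $d^i=z^i-\hat z^i$ gives
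$$d^{i+1}=(I-\alpha H)d^i+\frac\alpha nK(d^i+a_0+H^+g)+O\bigl(\gamma^i(\|d^i\|+1/n)\bigr).$$
Since $d^0=0$, we get $\|d^i\|\le Ci/n$, and the last term is $O(\gamma^i/n)$. Contraction on $\mathcal H$ gives $P_{\mathcal H}d^i=O(1/n)$. Thus $a^i=a_0+P_{\mathcal V}d^i$ satisfies
$$a^{i+1}=a^i+\frac\alpha nP_{\mathcal V}K(a^i+H^+g)+O(n^{-2}+\gamma^i/n).$$
For $K=H_k$, this is Euler's method for $\dot a=\mathcal Sa+\chi$, so $a^N=a(s)+O(1/n)$. This proves the first formula.

*Step 3: Recover the loss change.* Unroll the $\mathcal H$-component. Since $a^{N-1-j}=a^N+O((j+1)/n)$,
$$P_{\mathcal H}d^N=\frac\alpha n\sum_{j<N}(I-\alpha H)^jP_{\mathcal H}K(a^{N-1-j}+H^+g)+O(n^{-2})=\frac1nH^+K(a^N+H^+g)+O(n^{-2}).$$
The difference of the estimated loss changes is $v^\top d^N/n+O(\gamma^N)$, and $v\in\mathcal H$. This gives the second formula. The third follows because $G_ka^N=0$. ∎

### Appendix E. Proof of Theorem 3

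Put $\eta=e_k/n$. Along the recorded run, the chain rule gives
$$\|g_k(\theta^i)\|\le Ce_k,\qquad\|(H_k-G_k)(\theta^i)\|\le Ce_k .$$
Near the orbit, define
$$y^i=\sigma(\theta_k^i)-\sigma(\theta^i),\qquad\hat y^i=d\sigma(\theta^i)\,\delta_{G_k}^i .$$
We work where $\|\sigma(\theta^i)\|\le r_0$ and $\|y^i\|\le r_0$, with $r_0$ small.

*Step 1: Expand one update modulo rotations.* By equivariance, we may compute as if $\theta^i=\theta=\theta^*+x$ and $\theta_k^i=\theta+y$. Define
$$\Psi_i(x)=\sigma\bigl(\theta^*+x-\alpha^i\nabla F_{Z^i}(\theta^*+x)\bigr).$$
Since $\sigma(\theta^*+x)=x$, the $C^2$ norm of $\Psi_i-\mathrm{id}$ is $O(\alpha^i)$. On $\mathcal H$, put
$$T_i=d\Psi_i(x)+\varepsilon_i\,d\sigma(\theta^{i+1})G_k(\theta),\qquad\Gamma_i=\varepsilon_i\,d\sigma(\theta^{i+1})g_k(\theta).$$
Taylor expansion of the counterfactual update gives
$$\sigma(\theta_k^{i+1})=\Psi_i(x+y)+\varepsilon_i\bigl[d\sigma(\theta^{i+1})+O(\|y\|)\bigr]g_k(\theta+y)+O\bigl(\varepsilon_i^2\|g_k(\theta+y)\|^2\bigr).$$
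Substitute $g_k(\theta+y)=g_k(\theta)+G_k(\theta)y+O(e_k\|y\|+\|y\|^2)$ and use $\varepsilon_i\le\alpha^i$:
$$y^{i+1}=T_iy^i+\Gamma_i+O\bigl(\alpha^i\|y^i\|^2+\varepsilon_ie_k\|y^i\|+\varepsilon_i^2e_k^2\bigr).\tag{8}$$

The vector $\delta_{G_k}^i-\hat y^i$ lies in $\ker d\sigma(\theta)$, so it equals some $X\theta$. By (2) and $G_k(\theta)X\theta=0$, the matrix in (1) maps it to $X\theta^{i+1}\in\ker d\sigma(\theta^{i+1})$. We obtain the exact recursion
$$\hat y^{i+1}=T_i\hat y^i+\Gamma_i.\tag{9}$$
This is the step that fails for ACC-SGD-IE. For SGD-IE, (8) and (9) hold with $T_i=d\Psi_i(x)$ and an extra error $O(\varepsilon_i\|y^i\|)$ in (8).

*Step 2: Each epoch contracts.* Freezing the coefficients as in Lemma 1, the product of the $T_i$ over an epoch is
$$I-\tau\bigl(H-G_k(\theta^*)/n\bigr)\big|_{\mathcal H}+O\bigl(\tau(r_0+\tau)\bigr).$$
For small $r_0$ and $\bar\tau$, its norm is at most $1-\lambda\tau/4$, and all partial products have norm at most two. The same holds for SGD-IE, with $G_k$ omitted.

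*Step 3: Sum the errors.* Let $y_t,\hat y_t$ be the values at the start of epoch $t$. Within the epoch, (8) gives $\|y^i\|\le C(\|y_t\|+\tau_t\eta)$. Since $\sum_i\varepsilon_ie_k=\tau_t\eta$, equations (8) and (9) imply
$$
\begin{aligned}
\|y_{t+1}\|&\le(1-\lambda\tau_t/4)\|y_t\|+C\tau_t\eta+C\tau_t(\|y_t\|^2+\eta^2),\\
\|y_{t+1}-\hat y_{t+1}\|&\le(1-\lambda\tau_t/4)\|y_t-\hat y_t\|+C\tau_t(\|y_t\|^2+\eta^2).
\end{aligned}
$$
For any fixed $C_1\ge8C/\lambda$ and sufficiently small $\eta$, the first inequality preserves $\|y_t\|\le C_1\eta$. In particular, $y$ stays in the region where (8) holds. The second inequality then preserves a bound $\|y_t-\hat y_t\|=O(\eta^2)$.

For SGD-IE, the extra error per epoch is $O(\tau_t\eta/n)$. Since $\eta^2\le\Lambda\eta/n$, the preserved bound is $O(\eta/n)$.

*Step 4: Treat the initial phase.* The flow from $\theta^0$ reaches $\|\sigma\|\le r_0/4$ at a fixed finite time. By tracking and trapping, for small $\bar\tau$, SGD stays in $\|\sigma\|\le r_0$ from the next epoch end onward.

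Before then, (8) and (9) hold with $\sigma$ replaced by the identity on $\mathbb R^p$, and $\|T_i\|\le1+C\alpha^i$. For small $\eta$, Grönwall's inequality on this bounded interval gives
$$\theta_k^i-\theta^i=O(\eta),\qquad\theta_k^i-\theta^i-\delta_{G_k}^i=O(\eta^2).$$
The second error is $O(\eta/n)$ for SGD-IE. Applying $\sigma$ adds an error $O(\eta^2)$, which supplies the starting bounds for Step 3.

*Step 5: Read out the loss.* Near the orbit, $L_{\rm val}=\bar L\circ\sigma$, where $\bar L(x)=L_{\rm val}(\theta^*+x)$. With $x=\sigma(\theta^N)$,
$$\Delta L^N=\nabla\bar L(x)^\top y^N+O(\eta^2),\qquad\widehat{\Delta L}^N=\nabla\bar L(x)^\top\hat y^N .$$
During the initial phase, the same expansion holds directly in $\mathbb R^p$. The errors are therefore $O(\eta^2)$ for GN-ACC and $O(\eta/n)$ for SGD-IE. ∎
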